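# Long Horizons in Deployment-Efficient Reinforcement Learning: A Polynomial Lower Bound and the Optimal Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

A stationary linear MDP with dimension $d$, horizon $H$ and total reward at most one can be learned from $\mathrm{poly}(d,\log H)$ episodes if the policy may change after every episode. We show that this mild dependence on the horizon is lost when deployments are limited, and we determine by how much. For $H\ge d^2$, a learner with $K$ deployments needs $H^{\Theta(d/K)}$ episodes per deployment, and this many suffice up to a factor $\mathrm{poly}(d,\log H,1/\varepsilon)$. Thus any fixed number of deployments forces a polynomial dependence on $H$, even with two actions and constant dimension. Horizon-free learning takes $\Theta(d\log H/\log(d\log H))$ deployments. For a bounded number of actions our bounds match for all $d$, $H$ and $K$: the required batch size is $(2+H/d)^{\Theta(\min\{d,H\}/K)}$, up to the same factor. No reachability assumption is used.

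## 1 Introduction

When a policy must be reviewed before it reaches patients or customers, the number of policy updates can matter more than the amount of data. Huang et al. (2022) formalized this as deployment-efficient reinforcement learning (DE-RL). The learner deploys $K$ policies in turn, collects $N$ episodes with each, and must then return a near-optimal policy. For non-stationary linear MDPs and polynomial $N$, they proved that $\tilde\Omega(H)$ deployments are necessary.

They related this bound to a question of Jiang & Agarwal (2018): does a long horizon make learning harder once the total reward is normalized to one? For stationary dynamics and unlimited adaptivity, the effect is at most polylogarithmic (Wang et al., 2020; Zhang et al., 2024). Huang et al. argued that the difficulty reappears when deployments are counted.

Their hard instances, however, spend new feature dimensions on every time step. For stationary MDPs with $H\ge d$, their bound for arbitrary policies is $K=\Omega(d/\log(NH))$, which does not grow with $H$. They also left open the trade-off between $K$ and $N$. We therefore ask:

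> *Q1: If the dimension, the number of actions and the total reward are fixed, does a longer horizon make DE-RL harder?*
>
> *Q2: What is the smallest batch size with which $K$ deployments suffice?*

Our first contribution answers Q1. In Section 3 we prove that $N\ge\frac12(H/d)^{\Omega(d/K)}$ for $H\ge d$, even if the deployed policies are randomized and history-dependent. So a polynomial dependence on the horizon, of the kind Jiang & Agarwal conjectured, holds in linear MDPs for every fixed number of deployments.

Our second contribution answers Q2. In Section 4 we give two algorithms that match the lower bound. The first deploys deterministic policies and covers $K\ge4d$. The second deploys mixtures and covers every smaller $K$, down to $K=1$. For a bounded number of actions, the optimal batch size is
$$
N=\Big(2+\frac Hd\Big)^{\Theta(\min\{d,H\}/K)}
$$
up to a factor $\mathrm{poly}(d,\log H,1/\varepsilon,\log(1/\delta))$. For $H\ge d^2$ this holds with any number of actions. At constant accuracy and confidence it gives the following, where the polynomials are fixed and sufficiently large.

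| Batch size $N$ | Optimal number of deployments |
|---|---|
| $\mathrm{poly}(d,\log H)$ | $\Theta\big(d\log H/\log(d\log H)\big)$ |
| $\mathrm{poly}(H)$ | $\Theta(d)$ |
| $H^{m}$, for large $m\le d$ | $\Theta(d/m)$ |

Deterministic policies attain the first two rows. Randomization saves a factor $d$ in non-stationary linear MDPs, but in these two regimes it saves at most a constant.

### 1.1 Closely Related Works

**Limited adaptivity.** For non-stationary linear MDPs, Qiao & Wang (2023) improved the sample complexity of learning with $H$ deployments, and Zhang et al. (2025) removed the reachability assumption. Gao et al. (2021) and Wang et al. (2021) bound the number of policy switches. Zhang et al. (2022) and Barnea et al. (2026) study batches in tabular MDPs. The horizon dependence in this literature concerns models whose size grows with $H$. Johnson et al. (2024) prove an $\Omega(\log\log d)$ batch lower bound for discounted problems under a weaker realizability assumption.

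**Horizon-free learning.** For tabular MDPs, Li et al. (2021) obtain a sample complexity independent of $H$ by enumerating exploration policies in advance. Our lower bound shows that no such result holds for linear MDPs. Zhang et al. (2024) give the first horizon-free algorithm for linear MDPs. It updates its policy after every episode.

**Techniques we borrow.** Algorithm 1 uses global optimism (Zanette et al., 2020), clipped linear tests in the spirit of Zhang et al. (2021), and the bound of Zhang et al. (2024) on how much optimal values vary over time. Its stopping rule follows Huang et al., and Lemma 4.2 is an $\ell_1$ counterpart of their batched elliptical potential lemma.

Algorithm 2 uses their method of estimating covariances by evaluating discretized policies. It also uses optimal design (Kiefer & Wolfowitz, 1960; Qiao & Wang, 2023) and truncation to known states (Kearns & Singh, 2002; Zhang et al., 2025). Li et al. (2021) likewise pass to stationary policies by discounting.

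The new ingredients are the long-horizon hard instance, the $\ell_1$ analysis with a soft deadline, and a robust Cayley–Hamilton inequality (Lemma 4.4).

## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\|u\|_\Sigma^2=u^\top\Sigma u$. The map $\mathrm{clip}$ projects onto $[-1,1]$. For a measure $x$ and a function $f$, we write $x(f)=\sum_sx(s)f(s)$. The letters $c,C$ denote positive absolute constants.

A finite set of vectors contains a *barycentric spanner*: a basis of its span in which every vector of the set has coefficients in $[-1,1]$. By Cramer's rule, a basis of maximal determinant works (Awerbuch & Kleinberg, 2008). For a bounded infinite set, a nearly maximal basis gives coefficients in $[-2,2]$.

### 2.1 Episodic Reinforcement Learning

The MDP has a countable state space, $A\ge2$ actions, horizon $H$ and a known initial state $s_1$. The transition kernel $P$ and the reward $r$ are the same at every step. We write $Pf(s,a)=\sum_{s'}P(s'|s,a)f(s')$. The expected total reward of a policy $\pi$ is $J(\pi)$, and $\pi^*$ is an optimal deterministic Markov policy. Policies may depend on the time step.

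### 2.2 Stationary Linear MDP Setting

We use the linear MDP model of Jin et al. (2020), with the total reward normalized.

**Assumption A.** A feature map $\phi(s,a)\in\mathbb R^d$ with $\|\phi(s,a)\|\le1$ is known, and:

- $P(s'|s,a)=\phi(s,a)^\top\mu(s')$ for an unknown vector measure $\mu$ with $\|\mu(f)\|\le\sqrt d\,\|f\|_\infty$.
- $r(s,a)=\phi(s,a)^\top\theta\ge0$ for a known $\theta$ with $\|\theta\|\le\sqrt d$.
- Every trajectory of length $H$, from any state, has total reward at most $1$.

### 2.3 The Optimal Batch Size

**Definition 2.1.** Fix $\varepsilon,\delta\in(0,1/4]$. A *$(K,N)$-learner* makes at most $K$ deployments. In each, it chooses a possibly randomized, history-dependent policy based on the earlier data, and observes $N$ independent episodes of that policy. On every MDP satisfying Assumption A, it must return $\hat\pi$ with $J(\hat\pi)\ge J(\pi^*)-\varepsilon$ with probability at least $1-\delta$. We write $N^*(d,H,A,K)$ for the least $N$ for which such a learner exists.

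## 3 Lower Bound for Long Horizons

**Theorem 3.1 (Lower bound for arbitrary policies).** Let $d\ge7$, $H\ge2$ and $A\ge2$. Every $(K,N)$-learner satisfies
$$
K\log_2(2N)\ \ge\ c\min\{d,H\}\log_2(2+H/d).
$$
If $d\ge2H$, it also satisfies $K\log_2(2N)\ge cH\log_2\min\{A,d/H\}$.

For $H\le d$ this is essentially Corollary 3.3 of Huang et al. The new case is $H\gg d$. The proof is in Appendix A.

The hard instance is a chain of $\Theta(d)$ stages. Each stage hides a point $z$ on a grid of about $(H/d)^{1/3}$ points. At every step the agent sees a random grid point $x$, and may wait or try it. A try advances to the next stage with a tiny probability, and is fatal with probability proportional to $(x-z)^2$. Since this is quadratic in $x$, a stage needs only four features however fine the grid is.

To pass a stage, the agent must know $z$ accurately. To measure $z$ accurately, it must survive many tries, which already requires a good estimate of $z$. As a result, a deployment reveals only $O(\log(2N))$ new bits on average, and there are $\Theta(d\log(H/d))$ bits to find.

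## 4 Achieving the Optimal Trade-off

The lower bound suggests two regimes. When $K\gg d$, each deployment should refine the learner's knowledge by a factor $N^{\Omega(1)}$, although $N$ is far smaller than $H$. When $K\ll d$, each deployment should uncover about $d/K$ new directions, although these may lie behind one another.

### 4.1 Many Deployments with Deterministic Policies

To share data across time steps without paying for $H$, we need value functions that change slowly in time. We obtain them with a *soft deadline*: the reward at step $h$ is multiplied by
$$
\alpha_h=\min\{1,\eta(H+1-h)\},\qquad \eta=\frac{12d}{\varepsilon H}.
$$
Set $T=KNH$ and
$$
\iota=Cd\log(2dT/\delta),\qquad S_0=50dKN/\varepsilon+64\iota,\qquad\beta=2\sqrt{\iota S_0}.
$$
Let $\mathcal W$ be the set of $w$ with $\|w\|\le2\sqrt d$ and $0\le\phi(s,a)^\top w\le1$ for all $(s,a)$. Put $V_w(s)=\max_a\phi(s,a)^\top w$.

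Let $D_k$ index the transitions $(s_i,a_i,s_i')$ of the first $k$ deployments, with features $\phi_i$ and rewards $r_i$. Define the norm
$$
\|e\|_k=\|e\|+\sum_{i\in D_k}|\phi_i^\top e|,
$$
and let $\|\cdot\|_{k,*}$ be its dual norm.

A sequence $w_1,\dots,w_H\in\mathcal W$, with $w_{H+1}=0$, is *feasible for $D_k$* if for all $h\in[H]$,
$$
V_{w_h}\le V_{w_{h+1}}+\eta,\tag{1}
$$
$$
\Big|\sum_{i\in D_k}\mathrm{clip}(\phi_i^\top u)\big(\phi_i^\top w_h-\alpha_hr_i-V_{w_{h+1}}(s_i')\big)\Big|\le\beta\quad\text{whenever }\|u\|\le4\sqrt d\,T.\tag{2}
$$

> **Algorithm 1: Optimism with a soft deadline.** For $k=1,\dots,K$:
>
> 1. Choose a sequence feasible for $D_{k-1}$ that maximizes $V_{w_1}(s_1)$. Use zeros if there is none.
> 2. Deploy $\pi^k_h(s)=\arg\max_a\phi(s,a)^\top w_h$ for $N$ episodes.
> 3. For each episode compute $X=\min\{1,\ 5\beta\sum_h\|\phi(s_h,a_h)\|_{k-1,*}\}$.
> 4. If the average of $X$ is at most $\varepsilon/6$, return $\pi^k$.

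**Theorem 4.1.** Let $K\ge4d$. Algorithm 1, run with $\min\{K,\,4d\lceil\log_2(2H)\rceil\}$ deployments, is a $(K,N)$-learner for some
$$
N=\tilde O\big(d^{15}\varepsilon^{-6}H^{4d/K}\big),
$$
where $\tilde O$ hides powers of $\log(dH/(\varepsilon\delta))$.

The proof is in Appendix B. Condition (1) keeps the average total variance per episode independent of $H$. Condition (2) then bounds the Bellman error in the norm $\|\cdot\|_k$. The following lemma limits the number of deployments.

**Lemma 4.2 (Batched $\ell_1$ potential lemma).** If $\sum_{i\in D_k\setminus D_{k-1}}\|\phi_i\|_{k-1,*}\ge g$ for every $k\in[K]$, then $g\le d^2(1+T)^{d/K}$.

### 4.2 Few Deployments with Arbitrary Policies

Let $\kappa\le\min\{A,d\}$ be the largest dimension spanned by the features of the actions at one state. Let $\rho(\cdot|s)$ be uniform on a barycentric spanner of those features. Define
$$
\mathcal Ug(s)=\mathbb E_{a\sim\rho(\cdot|s)}Pg(s,a),\qquad F(s)=\mathbb E_{a\sim\rho(\cdot|s)}\phi(s,a)\phi(s,a)^\top,
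$$
and put $F(x)=\sum_sx(s)F(s)$ for a measure $x$. The spanner property gives, for all $(s,a)$, all $u$ and all bounded $g\ge0$,
$$
|\phi(s,a)^\top u|\le\kappa\|u\|_{F(s)},\qquad Pg(s,a)\le\kappa\,\mathcal Ug(s).\tag{3}
$$

The parameters are $n=\min\{d,H\}$ and
$$
m=\Big\lceil\frac{16n}K\Big\rceil,\qquad\Gamma=\Big(\frac{4dHK}\varepsilon\Big)^2\Big(4e\kappa\Big(2+\frac Hn\Big)\Big)^m,\qquad\tau=\Gamma^{-7},\qquad\zeta=N^{-1/4}.
$$

**Truncation.** After deployment $k$, put $\Lambda_k=I+\sum_{i\in D_k}\phi_i\phi_i^\top$ and
$$
c_k(s)=\big(1-\zeta^{-2}\operatorname{tr}(\Lambda_k^{-1}F(s))\big)_+,\qquad f_k=1-c_k.
$$
The functions $c_k$ increase with $k$. In the $k$-th *truncated process*, an episode at state $s$ is killed with probability $f_k(s)$ before it acts. For a deterministic Markov policy $\pi$, let $J_k(\pi)$ be its value in this process. Its state measures are
$$
y^{\pi,k}_1=\delta_{s_1},\qquad y^{\pi,k}_{h+1}=\sum_sy^{\pi,k}_h(s)\,c_k(s)\,P(\cdot|s,\pi_h(s)).
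$$

**Estimation.** Fix a minimal $\zeta$-net of the ball of radius $2\sqrt d$. Let $\Pi$ be the finite set of policies that, at each step, are greedy for some net point, with fixed tie-breaking. For $\pi\in\Pi$ we use the backward recursion
$$
V_t(s)=c_k(s)\,\mathrm{clip}\Big(\phi(s,\pi_t(s))^\top\big(\vartheta+\hat\mu_k(V_{t+1})\big)\Big),\qquad\hat\mu_k(V)=\Lambda_k^{-1}\sum_{i\in D_k}\phi_iV(s_i').\tag{4}
$$
With $\vartheta=\theta$ and $V_{H+1}=0$, the number $V_1(s_1)$ is the estimate $\hat J_k(\pi)$. With $\vartheta=0$ and $V_h$ equal to an entry of $F$, it is the corresponding entry of $\hat F_{k,h}(\pi)$, the estimate of $F(y_h^{\pi,k})$.

> **Algorithm 2: Optimal design followed by random actions.** Let $p_{1,1},\dots,p_{1,H}$ be arbitrary distributions on $\Pi$. For $k=1,\dots,K$:
>
> 1. Deploy the following policy for $N$ episodes. Draw $h$ uniformly from $[H]$ and draw $\pi\sim p_{k,h}$. Follow $\pi$ before step $h$, and $\rho$ from step $h$ on.
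> 2. For each $h$, let $p_{k+1,h}$ maximize $\log\det\big(\tau I+\mathbb E_{\pi\sim p}\hat F_{k,h}(\pi)\big)$ over distributions $p$ on $\Pi$. Choose it arbitrarily if some of these matrices are not positive definite.
>
> Return $\hat\pi\in\arg\max_{\pi\in\Pi}\hat J_K(\pi)$.

**Theorem 4.3.** For every $K\ge1$, Algorithm 2 is a $(K,N)$-learner for some
$$
N\le\mathrm{poly}\big(d,H,K,\tfrac1\varepsilon,\log\tfrac1\delta\big)\cdot\big(\kappa(2+H/d)\big)^{C\min\{d,H\}/K}.
$$

**Proof sketch.** We cut the horizon into windows of $O(H/K)$ steps. Guessing the optimal actions throughout a window would cost exponentially in its length. The next lemma shows that about $m$ random steps are enough, unless the window contains more than $m$ poorly covered directions. In that case the next deployment covers those directions. A determinant argument shows that this happens only $O(d/m)$ times. Appendix C gives the details.

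**Lemma 4.4 (Robust Cayley–Hamilton inequality).** Let $\mathcal Tg(s)=\sum_ab(a|s)Pg(s,a)$, where $b\ge0$ and $\sum_ab(a|s)\le\gamma<1$. Let $x,y$ be finite nonnegative measures with $x=y+x\mathcal T$. Suppose that $\Sigma\succ0$ and that $\Sigma^{-1}F(x)$ has at most $m$ eigenvalues larger than $G>0$. Then for every bounded $f\ge0$,
$$
x(f)\le\Big(\frac4{1-\gamma}\Big)^m\sum_{j=0}^m\Big[y(\mathcal T^jf)+\kappa\sqrt{G\,x(1)}\,\|\mu(\mathcal T^jf)\|_\Sigma\Big].
$$

### 4.3 The Resulting Trade-off

**Theorem 4.5 (Main result).** There is a fixed polynomial $\mathsf P=\mathrm{poly}(d,\log H,1/\varepsilon,\log(1/\delta))$ such that for all $d\ge7$, $H\ge2$, $A\ge2$ and $K\ge1$,
$$
\frac12\Big(2+\frac Hd\Big)^{c\min\{d,H\}/K}\le N^*(d,H,A,K)\le\mathsf P\cdot\Big(\min\{A,d\}\Big(2+\frac Hd\Big)\Big)^{C\min\{d,H\}/K}.
$$
In particular, if $H\ge d^2$ and $N\ge\mathsf P^2$, then for any number of actions the optimal number of deployments is
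$$
\Theta\Big(1+\frac{d\log H}{\log N}\Big).
$$

*Proof.* The lower bound is Theorem 3.1.

For $K\ge4d$, use Theorem 4.1 and $H^{4d/K}\le d\max\{1,H/d\}^{4d/K}$. For $K<4d$, use Theorem 4.3. Its factor $\mathrm{poly}(H)$ is absorbed, because either $H\le d$, or $\min\{d,H\}=d$ and $H\le d(2+H/d)^{4d/K}$.

If $H\ge d^2$, both bases are $H^{\Theta(1)}$. Solving for $K$ gives the last claim. ∎

The exponents match when $A$ is bounded. Using also the second part of Theorem 3.1, they match for every $A$ when $H\ge d^{1+a}$ or $H\le d^{1-a}$, for any fixed $a>0$.

**Non-stationary dynamics.** A non-stationary linear MDP of dimension $d$, with rewards divided by $H$, is a stationary one of dimension $dH+1$ with $\kappa\le d$. Theorem 4.3 then gives batch size $(3d)^{O(H/K)}$ times a polynomial. This matches the lower bound $K=\Omega(H/\lceil\log_d(NH)\rceil)$ of Huang et al.

## 5 Conclusion and Future Work

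In stationary linear MDPs with long horizons, once the batch size exceeds a fixed horizon-free polynomial, learning is possible exactly when $K\log N$ reaches order $d\log H$. The horizon must therefore be paid for, either logarithmically in deployments or polynomially in episodes. Two questions remain.

**Computation and accuracy.** Our upper bounds are statistical, and we do not claim that the algorithms run in polynomial time. We have not optimized $\mathsf P$, including its dependence on $\varepsilon$.

**Many actions with $H$ close to $d$.** When $A$ is unbounded and $H=d^{1\pm o(1)}$, our upper and lower exponents can differ by a factor $O(\log\min\{A,d\})$.

## A Proof of the Lower Bound

### A.1 Reading the Instance Bit by Bit

Consider a family of MDPs indexed by $z\in\{0,1\}^B$, with common features and rewards. Let $z$ be uniformly random.

A *reader* receives a prefix of $z$ and a deterministic history-dependent policy. Using independent randomness, it simulates one episode of the MDP indexed by $z$ exactly. It may read further bits of $z$ from left to right, and has no other access to $z$.

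**Lemma A.1.** Suppose that every MDP in the family has optimal value at least $3/4$, and that some reader has two properties:

1. An episode earns reward only if every bit outside the given prefix has been read.
2. For every policy and conditionally on every given prefix, the number $X$ of new bits read satisfies $\Pr(X\ge j)\le2^{10-j/4}$ for all $j$.

Then every $(K,N)$-learner has $K\log_2(2N)\ge B/256$.

*Proof.* A randomized policy is a mixture of deterministic ones. So we can simulate a deployment with $N$ independent readers that all start from the current prefix. Afterwards, we replace the prefix by the longest one that any reader reached.

Given all the auxiliary randomness, the event that the prefix and the data take specified values depends on $z$ only through that prefix. Hence the unread bits remain uniform. The expected growth of the prefix in one deployment is at most
$$
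\sum_{j\ge1}\min\{1,N2^{10-j/4}\}\le4\log_2N+47.
$$

Now simulate one further episode with the returned policy. Its expected reward is at least $\frac34(\frac34-\frac14)=\frac38$. By property 1, the final prefix has length $B$ with probability at least $3/8$. Therefore
$$
3B/8\le(K+1)(4\log_2N+47)\le94K\log_2(2N).\qquad∎
$$

Both families below have stages $1,\dots,n$, a goal state and an absorbing dead state. The goal follows stage $n$, pays reward $1$ and leads to the dead state. There are no other rewards. The goal and the dead state each have one feature coordinate.

We write $z=(z_1,\dots,z_n)$, where each $z_i$ has $\ell$ bits, so $B=n\ell$. Unused coordinates are zero, and unused actions duplicate existing ones.

### A.2 Short Horizons

This family is the usual combination lock. There are $2^\ell$ actions. In stage $i$, action $z_i$ advances, and all other actions lead to the dead state. One-hot features satisfy Assumption A if $n2^\ell+2\le d$. The optimal value is $1$ if $n\le H-1$.

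The reader compares the bits of the chosen actions with those of $z$, and stops at the first mismatch. Thus $\Pr(X\ge j)\le2^{1-j}$, and Lemma A.1 applies.

Taking $\ell=1$ and $n=\min\{H-1,\lfloor(d-2)/2\rfloor\}\ge\min\{d,H\}/4$ proves the first claim of Theorem 3.1 when $H<2^{60}d$. Taking $n=H-1$ and $\ell=\lfloor\log_2\min\{A,d/H\}\rfloor$ proves the second claim.

### A.3 Long Horizons

**Construction of hard instances.** Suppose $H\ge2^{60}d$. Put
$$
n=\lfloor(d-2)/5\rfloor,\qquad\ell=\big\lfloor\tfrac13\log_2(H/d)\big\rfloor\ge20,\qquad M=2^\ell,\qquad p=M^{-2}.
$$
We regard $z_i$ as an integer in $\{0,\dots,M-1\}$, written with its most significant bit first.

Stage $i$ consists of the states $(i,x)$ for $0\le x<M$. Let $\nu_i$ be uniform on these states, and let $\nu_{n+1}$ be the point mass at the goal. The initial state is $(1,0)$. At $(i,x)$ there are two actions:

- *Wait* leads to $\nu_i$.
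- *Try* leads to $q\,\delta_{\rm dead}+p\,\nu_{i+1}+(1-p-q)\,\nu_i$, where $q=(x-z_i)^2/(2M^2)$.

**Linearity.** Put $u=x/M$, $v=z_i/M$ and $(b_0,b_1,b_2)=((1-u)^2,\ 2u(1-u),\ u^2)$. The $b_j$ are nonnegative and sum to one. We have $q=\sum_jq_jb_j$, where
$$
(q_0,q_1,q_2)=\tfrac12\big(v^2,\ -v(1-v),\ (1-v)^2\big).
$$
Give each stage four coordinates. *Wait* has feature $1$ in the first, whose measure is $\nu_i$. *Try* has features $b_j$ in the other three, whose measures are $q_j\delta_{\rm dead}+p\nu_{i+1}+(1-p-q_j)\nu_i$.

Three of these four measures are probability measures. The remaining one has total variation norm at most $5/4$, because $q_1\in[-1/8,0]$. So for $\|f\|_\infty\le1$ we have $\|\mu(f)\|^2\le5n+2\le d$. Assumption A holds, and the features do not depend on $z$.

**Optimal value.** The policy that tries exactly when $x=z_i$ never dies before reaching the goal. From step 2 on, it advances with probability $M^{-3}$ per step. Since $H\ge dM^3\ge4nM^3+2$, Markov's inequality shows that its value is at least $3/4$.

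**The reader.** The reader draws in advance the grid points to be shown at all steps. For each try it draws a fresh uniform $\xi\in[0,1]$.

- If $\xi>1-p$, the episode advances, and the reader reads the rest of $z_i$.
- Otherwise, the episode dies if and only if $\xi<q$. The reader reads bits of $z_i$ until all values compatible with the known bits agree on whether $\xi<q$.

This is an exact simulation. It reads from left to right and has property 1.

**Lemma A.2.** Condition on the simulation up to the moment the episode enters stage $i$. The probability that the reader reads at least $j$ new bits of $z_i$ is at most $2^{5-j/2}$.

*Proof.* Conditionally, $z_i$ is uniform on $W$ consecutive integers, where $W\le M$ is a power of two. We may assume $2^j\le W$. Put
$$
t=2^{j/2},\qquad R=\lceil(tM/W)^2\rceil\le2(tM/W)^2,\qquad\varrho=2W/t^2.
$$
After $j-1$ new bits, every compatible value is within $\varrho$ of $z_i$. So if a $j$-th bit is read, one of the following three events occurs.

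*(a) The episode is still in stage $i$ after $R$ tries there.* Fix the grid points. As long as the episode stays in the stage, these points determine the history. So the points $x^1,\dots,x^R$ of the first $R$ tries along that history do not depend on $z_i$. If there are fewer than $R$ such tries, the event is impossible.

Let $\bar x$ be their mean. Given $z_i$, the event has probability at most
$$
\exp\Big(-\sum_{l=1}^R\frac{(x^l-z_i)^2}{2M^2}\Big)\le\exp\Big(-\frac{R(\bar x-z_i)^2}{2M^2}\Big).
$$
The sum of a unimodal function over the integers is at most its maximum plus its integral. Averaging over $z_i$ therefore gives at most $(1+M\sqrt{2\pi/R})/W\le4/t$.

*(b) One of the first $R$ tries advances.* This has probability at most $Rp\le2t^2/W^2\le2/t$.

*(c) At one of the first $R$ tries, some value within $\varrho$ of $z_i$ disagrees with $z_i$ on whether $\xi<q$.* Consider a try at distance $\Delta=|x-z_i|$. Disagreement requires $\xi$ to fall in an interval of length at most
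$$
\frac{(\Delta+\varrho)^2-(\Delta-\varrho)_+^2}{2M^2}\le\frac{4\varrho\Delta+\varrho^2}{2M^2}\le\frac qt+\frac{5t\varrho^2}{2M^2}.
$$
The last step uses $4\varrho\Delta\le\Delta^2/t+4t\varrho^2$. The expected sum of $q$ over the tries actually made is the probability of dying in this stage, which is at most one. Hence this event has probability at most $1/t+5tR\varrho^2/(2M^2)\le21/t$.

The three bounds sum to $27/t\le2^{5-j/2}$. ∎

The next $j$ unread bits of $z$ belong to at most $j/\ell+2$ stages. Multiplying the conditional bounds of Lemma A.2 gives
$$
\Pr(X\ge j)\le2^{5(j/\ell+2)-j/2}\le2^{10-j/4}.
$$
Lemma A.1 now applies with $B=n\ell\ge cd\log_2(2+H/d)$. This completes the proof of Theorem 3.1. ∎

## B Analysis for Deterministic Policies

### B.1 Auxiliary Lemmas

*Proof of Lemma 4.2.* Let $\Omega_k$ be the maximum of $|\det(e^1,\dots,e^d)|$ over vectors with $\|e^j\|_k\le1$. Then $\Omega_0=1$ and $\Omega_K\ge(1+T)^{-d}$.

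Take a maximizing basis for $\Omega_{k-1}$. It is a barycentric spanner of the unit ball of $\|\cdot\|_{k-1}$, so $\|\phi\|_{k-1,*}\le\sum_j|\phi^\top e^j|$. Summing over batch $k$ shows that some basis vector $e$ has $\|e\|_{k-1}\le1$ and $\|e\|_k\ge g/d$.

Expand $e$ in a maximizing basis for $\Omega_k$. By the triangle inequality, some coefficient has absolute value at least $g/d^2$. Replace the corresponding basis vector by $e$. All the resulting vectors lie in the unit ball of $\|\cdot\|_{k-1}$, so $\Omega_{k-1}\ge(g/d^2)\Omega_k$. Multiplying over $k$ proves the lemma. ∎

**Lemma B.1 (Soft deadline).** Let $\tilde V_h$ be the optimal value functions for the rewards $\alpha_hr$. Then $\tilde V_h\le\tilde V_{h+1}+\eta$ and $\tilde V_1(s_1)\ge J(\pi^*)-\varepsilon/3$.

*Proof.* Take a policy that is optimal from step $h$, and start it one step later. With $\alpha_{H+1}=0$, each reward weight falls by at most $\eta$. The total reward is at most one, so the first claim follows.

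For the second claim we reprove the variation bound of Zhang et al. (2024). Let $v_t$ be the unweighted optimal value with $t$ steps to go, and let $g_t=v_t-v_{t-1}\ge0$. Then
$$
\|g_{t+1}\|_\infty\le\sup_{s,a}Pg_t(s,a)\le\|g_t\|_\infty.
$$
Choose at most $d$ pairs $(s^j,a^j)$ whose features express all features with coefficients in $[-2,2]$. The supremum above is at most $2\sum_jPg_t(s^j,a^j)$. Telescoping gives $\sum_{t\le H}\|g_t\|_\infty\le1+2d$. By monotonicity, $\|g_t\|_\infty\le3d/t$.

The number $u$ of steps with $\alpha_h<1$ is less than $\varepsilon H/(12d)$. Thus
$$
\tilde V_1\ge v_{H-u}\ge v_H-\frac{3du}{H-u}\ge v_H-\frac\varepsilon3.\qquad∎
$$

### B.2 Concentration Bound

We use the following form of Freedman's inequality (Beygelzimer et al., 2011). For martingale differences with $|X_i|\le1$ and fixed $\lambda\in(0,1]$, with probability at least $1-\delta'$,
$$
\sum_iX_i\le\lambda\sum_i\mathbb E[X_i^2\mid\text{past}]+\lambda^{-1}\log(1/\delta').
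$$

Put $\lambda=\sqrt{\iota/S_0}\le1/8$, so that $\beta=\lambda S_0+\iota/\lambda$. For $V=V_w$, let $U=1-V$, and let $S_k(V)$ be the sum over $i\in D_k$ of the variances of $V$ under $P(\cdot|s_i,a_i)$. With probability at least $1-\delta/2$, for all $k$, all $w\in\mathcal W$ and all $\|u\|\le4\sqrt d\,T$,
$$
\Big|\sum_{i\in D_k}\mathrm{clip}(\phi_i^\top u)\big(V(s_i')-PV(s_i,a_i)\big)\Big|\le\lambda S_k(V)+\iota/\lambda,\tag{5}
$$
$$
\sum_{i\in D_k}\big(P(U^2)(s_i,a_i)-U(s_i')^2\big)\le S_k(V)/2+8\iota.\tag{6}
$$

To see this, apply Freedman's inequality on a $1/T$-net of the pairs $(u,w)$. The logarithm of its size is $O(d\log(2dT))$. For (6), use parameter $1/8$ and $\mathrm{Var}(U^2)\le4\,\mathrm{Var}(U)$. Passing to the nearest net point changes each sum by $O(1)$, which $\iota$ absorbs.

**Lemma B.2.** Suppose (5) and (6) hold. Then $\tilde w_h=\alpha_h\theta+\mu(\tilde V_{h+1})$ defines a sequence that is feasible for every $D_k$. Moreover, for any sequence feasible for $D_k$, the errors
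$$
e_h=w_h-\alpha_h\theta-\mu(V_{w_{h+1}})
$$
satisfy $\|e_h\|_k\le5\beta$.

*Proof.* Consider any sequence in $\mathcal W$ satisfying (1). Fix $h$, and put $V=V_{w_{h+1}}$ and $E=\sum_{i\in D_k}|\phi_i^\top e_h|$. Since $r\ge0$, condition (1) gives
$$
PV(s_i,a_i)\le V(s_i)+\eta+|\phi_i^\top e_h|.
$$
As $U$ takes values in $[0,1]$, this implies $(PU(s_i,a_i))^2\ge U(s_i)^2-2\eta-2|\phi_i^\top e_h|$.

The variance of $V$ equals $P(U^2)-(PU)^2$. The sum of $U(s_i')^2-U(s_i)^2$ telescopes to at most one in each episode. So (6) gives
$$
S_k(V)\le S_k(V)/2+8\iota+KN+2\eta T+2E.
$$
Since $\eta T=12dKN/\varepsilon$, we obtain
$$
S_k(V)\le S_0+4E.\tag{7}
$$

The sequence $\tilde w$ lies in $\mathcal W$, satisfies (1) by Lemma B.1, and has $E=0$. By (5) and (7), it satisfies (2).

For a general feasible sequence, take $u=Te_h$. This is allowed because $\|e_h\|\le4\sqrt d$. We have $\mathrm{clip}(Tz)\,z\ge|z|-1/T$ for every real $z$. Hence (2), (5) and (7) give
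$$
E-1\le\sum_{i\in D_k}\mathrm{clip}(\phi_i^\top u)\,\phi_i^\top e_h\le\beta+\lambda(S_0+4E)+\iota/\lambda\le2\beta+E/2.
$$
Thus $\|e_h\|_k\le4\sqrt d+4\beta+2\le5\beta$. ∎

### B.3 Proof of Theorem 4.1

We may assume $K\le4d\lceil\log_2(2H)\rceil$, since $H^{4d/K}\le2$ at that value. Choose $N$ with
$$
N\ge C\iota^2d^{10}K^3\varepsilon^{-6}H^{4d/K}.\tag{8}
$$
Because $\iota$ is logarithmic in $N$, some $N$ of the stated order satisfies (8).

By Hoeffding's inequality, with probability at least $1-\delta/2$, in every deployment $\mathbb EX$ exceeds the observed average of $X$ by at most $\varepsilon/6$. Assume this event, together with (5) and (6).

**A returned policy is $\varepsilon$-optimal.** Along an episode of $\pi^k$, write $\phi_h=\phi(s_h,a_h)$. Then
$$
V_{w_h}(s_h)=\alpha_hr(s_h,a_h)+PV_{w_{h+1}}(s_h,a_h)+\phi_h^\top e_h.
$$
Let $h_0$ be the first $h$ with $\sum_{t\le h}|\phi_t^\top e_t|>1$, or $H+1$ if there is none. This is a stopping time. Summing the identity over $h<h_0$ and using Lemma B.2 gives
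$$
V_{w_1}(s_1)\le J(\pi^k)+\mathbb E\sum_{h<h_0}|\phi_h^\top e_h|+\Pr(h_0\le H)\le J(\pi^k)+2\,\mathbb EX.
$$
By optimism and Lemma B.1, $V_{w_1}(s_1)\ge J(\pi^*)-\varepsilon/3$. When the algorithm stops, $\mathbb EX\le\varepsilon/3$. Hence $J(\pi^k)\ge J(\pi^*)-\varepsilon$.

**The algorithm stops.** Otherwise Lemma 4.2 applies with $g=N\varepsilon/(30\beta)$, so
$$
N\varepsilon\le30\beta d^2(2KNH)^{d/K}.
$$
By (8), $\iota\le N$, and therefore $\beta^2\le456\,\iota dKN/\varepsilon$. Squaring and using $2d/K\le1/2$ gives
$$
N\le C'\iota d^5K\varepsilon^{-3}(2KN)^{1/2}H^{2d/K}
$$
for an absolute constant $C'$. This contradicts (8) when $C$ is large enough. ∎

## C Analysis for Arbitrary Policies

### C.1 Proof of Lemma 4.4

Norms of functions in this proof are those of $L^2(x)$. By Cauchy–Schwarz and $x\mathcal T\le x$,
$$
\|\mathcal Tg\|^2\le\gamma\,x(\mathcal T(g^2))\le\gamma\|g\|^2.
$$
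For bounded $g$ we have $\mathcal Tg=\psi^\top\mu(g)$, where $\psi(s)=\sum_ab(a|s)\phi(s,a)$. By (3), $\|\psi^\top u\|\le\kappa\|u\|_{F(x)}$.

Write $\mathbb R^d$ as a $\Sigma$-orthogonal sum $W\oplus W'$, where $\dim W\le m$ and $\|u\|_{F(x)}^2\le G\|u\|_\Sigma^2$ on $W'$. Let $\mathcal Q$ be the orthogonal projection of $L^2(x)$ onto $\{\psi^\top u:u\in W\}$, and put $\mathcal B=\mathcal Q\mathcal T$. Then $\|\mathcal B\|\le\sqrt\gamma$. Dropping the $W'$ component of $\mu(g)$ shows that
$$
\|\mathcal Tg-\mathcal Bg\|\le\kappa\sqrt G\,\|\mu(g)\|_\Sigma.
$$
The identity $\mathcal T^{i+1}-\mathcal B^{i+1}=(\mathcal T-\mathcal B)\mathcal T^i+\mathcal B(\mathcal T^i-\mathcal B^i)$ now gives, for all $i\le m+1$,
$$
\|\mathcal T^if-\mathcal B^if\|\le\xi:=\kappa\sqrt G\sum_{j=0}^m\|\mu(\mathcal T^jf)\|_\Sigma.
$$

Let $\chi(z)=\sum_i\chi_iz^i$ be $z$ times the characteristic polynomial of $\mathcal B$ restricted to the range of $\mathcal Q$. Since $\mathcal B$ maps into that range, the Cayley–Hamilton theorem gives $\chi(\mathcal B)=0$. The characteristic polynomial is real and monic, and has at most $m$ roots, all of modulus at most $\sqrt\gamma$. Therefore
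$$
\sum_i|\chi_i|\le2^m,\qquad\chi(1)\ge(1-\sqrt\gamma)^m\ge\Big(\frac{1-\gamma}2\Big)^m.
$$
It follows that $\|\chi(\mathcal T)f\|\le2^m\xi$, and so $|x(\chi(\mathcal T)f)|\le2^m\xi\sqrt{x(1)}$.

Finally, $x=y+x\mathcal T$ implies $x(\mathcal T^if)=x(f)-\sum_{j<i}y(\mathcal T^jf)$. Multiplying by $\chi_i$ and summing over $i$ yields
$$
\chi(1)\,x(f)\le2^m\Big[\xi\sqrt{x(1)}+\sum_{j=0}^my(\mathcal T^jf)\Big].\qquad∎
$$

### C.2 Concentration and Coverage

Let $\sigma_{k,h}$ be the law of $s_h$ in the true MDP when $\pi\sim p_{k,h}$ is followed. In particular, $\sigma_{k,1}=\delta_{s_1}$.

**Lemma C.1.** Let $N=\lceil(\Gamma\log(2/\delta))^C\rceil$ with $C$ large enough. Then $\zeta\le\tau$, and with probability at least $1-\delta$ the following hold for all $k\in[K]$ and all deterministic Markov policies $\pi$:

- (i) $\sigma_{k',h}(\mathcal U^jf_k)\le\zeta$ whenever $k'\le k$, $j\ge0$ and $h+j\le H$.
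- (ii) $F(y^{\pi,k}_h)\preceq d\,\big(2\tau I+F(\sigma_{k+1,h})\big)$ for all $h\in[H]$.
- (iii) $J(\hat\pi)\ge J_K(\pi)-\tau$.

*Proof.* **Part (i).** We use the matrix Chernoff bound (Tropp, 2012). If independent positive semidefinite $d\times d$ matrices have norm at most $1/\lambda$ and their sum has mean $I$, then the sum is $\succeq I/2$ except with probability $de^{-\lambda/8}$. Take $\lambda=\lceil8\log(2dKH^2/\delta)\rceil$.

Fix $k',h,j$, and condition on the data before deployment $k'$. For its $l$-th episode, let $Z_l$ be $\phi\phi^\top$ at step $h+j$ if the episode drew $h$, and zero otherwise. Then $\mathbb EZ_l=F(\sigma_{k',h}\mathcal U^j)/H$.

Put $Y=\lambda I+N\,\mathbb EZ_1$. Apply the bound to the matrices $Y^{-1/2}Z_lY^{-1/2}$ together with $\lambda$ copies of $Y^{-1}$. After a union bound, with probability at least $1-\delta/2$, for all $k\ge k'$,
$$
\lambda\Lambda_k\succeq\lambda I+\sum_lZ_l\succeq\frac N{2H}F(\sigma_{k',h}\mathcal U^j).
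$$
Since $f_k(s)\le\zeta^{-2}\operatorname{tr}(\Lambda_k^{-1}F(s))$, we get
$$
\sigma_{k',h}(\mathcal U^jf_k)\le\frac{2\lambda dH}{N\zeta^2}=2\lambda dH\zeta^2\le\zeta.
$$

**Accuracy of the estimates.** We use Lemma D.4 of Jin et al. (2020). Let $\mathcal V$ be a fixed class of functions bounded by one, with sup-norm covering number $\mathcal N$ at scale $1/T$. Then with probability at least $1-\delta/2$, for all $k$ and all $V\in\mathcal V$,
$$
\Big\|\sum_{i\in D_k}\phi_i\big(V(s_i')-PV(s_i,a_i)\big)\Big\|^2_{\Lambda_k^{-1}}\le2d\log(1+T)+4\log(2\mathcal N/\delta)+8.
$$

Every function in (4) is an entry of $F$ or has the form
$$
\big(1-\zeta^{-2}\operatorname{tr}(YF(s))\big)_+\,\mathrm{clip}\big(\phi(s,a(s))^\top w\big).
$$
Here $0\preceq Y\preceq I$, $\|w\|\le T+\sqrt d$, and $a(\cdot)$ is greedy for a net point. For each net point, this expression is $\zeta^{-2}$-Lipschitz in $Y$ and $1$-Lipschitz in $w$. So $\log\mathcal N=O(d^2\log(2dT))$. The ridge bias is at most $\sqrt d$, and therefore
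$$
\|\hat\mu_k(V)-\mu(V)\|_{\Lambda_k}\le\beta':=O\big(d\sqrt{\log(2dT/\delta)}\big).
$$

Wherever $c_k(s)>0$, inequality (3) gives $\|\phi(s,a)\|_{\Lambda_k^{-1}}\le\kappa\zeta$. The true backups lie in $[-1,1]$, so clipping does not increase the error. Each step of (4) thus adds at most $\kappa\beta'\zeta$ to the sup-norm error.

Our choice of $N$ ensures $dH\kappa\beta'\zeta\le\tau/4$ and $2H\zeta\le\tau/4$. Hence, for all $\pi\in\Pi$,
$$
\|\hat F_{k,h}(\pi)-F(y_h^{\pi,k})\|\le\tau/4,\qquad|\hat J_k(\pi)-J_k(\pi)|\le\tau/4.\tag{9}
$$

**Parts (ii) and (iii).** In the $k$-th truncated process, consider maximizing either $J_k(\pi)$ or $u^\top F(y_h^{\pi,k})u$ for a unit vector $u$. By backward induction, an optimal policy is greedy at each step for a vector of norm at most $2\sqrt d$. Rounding these vectors to the net loses at most $2H\zeta\le\tau/4$. So $\Pi$ contains a $\tau/4$-optimal policy for each objective. Together with (9) and $J\ge J_K$, this proves (iii).

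By (9), every matrix $\tau I+\hat F_{k,h}(\pi')$ with $\pi'\in\Pi$ is positive definite. Let $\bar F$ be their average under $p_{k+1,h}$. First-order optimality of the design gives $\operatorname{tr}\big(\bar F^{-1}(\tau I+\hat F_{k,h}(\pi'))\big)\le d$, and hence $\tau I+\hat F_{k,h}(\pi')\preceq d\bar F$.

For each unit $u$, apply this to a $\tau/4$-optimal $\pi'$ and use (9). We obtain $F(y_h^{\pi,k})\preceq d\bar F$ for every $\pi$. Truncation only removes mass, so (9) also gives $\bar F\preceq2\tau I+F(\sigma_{k+1,h})$. This proves (ii). ∎

### C.3 Proof of Theorem 4.3

The batch size in Lemma C.1 has the stated form. Assume the event of that lemma. By (iii), it suffices to show that $\pi^*$ is killed with probability at most $\varepsilon/2$ in the $K$-th truncated process. Indeed, the total reward is at most one, so then $J_K(\pi^*)\ge J(\pi^*)-\varepsilon/2$, and $\tau\le\varepsilon/2$.

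Put $L=\lceil16H/K\rceil$, $\gamma=L/(L+m)$ and
$$
\Sigma_k=2\tau I+\sum_{k'\le k}\ \sum_{t\le H-m-1}F(\sigma_{k',t}).
$$

**Windows.** If $K\le16$, all of $[H]$ forms one window, whose length is at most $L$. If $K>16$, the last $\min\{H,m+1\}$ steps form the last window, and we cut the earlier steps into at most $\lceil K/16\rceil$ windows of length at most $L$. In this case there are at most $K/2$ windows.

We process the windows in order, for the purpose of analysis only. At round $k$, let $\mathcal I=[h,h']$ be the first window not yet cleared. Run $\pi^*$ with the following killing. In a window cleared at round $k'$, use $f_{k'}$. In $\mathcal I$, use $f_k$. Let $y_t$ be the resulting state measures, and put
$$
x=\sum_{t\in\mathcal I}\gamma^{t-h}y_t.
$$
Round $k$ *clears* $\mathcal I$ if $|\mathcal I|\le m+1$, or if $\Sigma_k^{-1}F(x)$ has at most $m$ eigenvalues larger than $\Gamma^2$. Otherwise it *stalls*.

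Since the $c_k$ increase, $y_t\le y_t^{\pi^*,k}$. So Lemma C.1(ii) gives
$$
F(y_t)\preceq d\,\Sigma_{k+1}\qquad\text{for }t\le\min\{h',H-m-1\}.\tag{10}
$$

**Step 1: A cleared window loses mass at most $1/\Gamma$.** Write $f=f_k$. Call $g$ *admissible* if $0\le g\le1$ and $g\le\kappa^j\mathcal U^jf$ for some $j\le\min\{m,H-1\}$. For such $g$ we have $\|\mu(g)\|^2_{F(s)}\le\mathcal Ug(s)$. Lemma C.1(i) therefore gives
$$
\|\mu(g)\|_{\Sigma_k}^2\le2\tau d+KH\kappa^m\zeta\le\Gamma\tau=\Gamma^{-6}.\tag{11}
$$
We also have
$$
y_h(g)\le\kappa\sqrt d\,\Gamma^{-3}.\tag{12}
$$
For $h=1$, this follows from Lemma C.1(i), which gives $y_1(g)\le\kappa^m\zeta$. For $h>1$, we have $h-1\le H-m-1$, and step $h-1$ was cleared at an earlier round. Applying (10) at that round gives $F(y_{h-1})\preceq d\Sigma_k$. By (3) and Cauchy–Schwarz, $y_h(g)\le\kappa\|\mu(g)\|_{F(y_{h-1})}$, so (12) follows from (11).

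Suppose first that $|\mathcal I|\le m+1$. By (3), $y_{h+j}(f)\le\kappa^jy_h(\mathcal U^jf)$, and $\mathcal U^jf$ is admissible for $j<|\mathcal I|$. Hence
$$
\sum_{t\in\mathcal I}y_t(f)\le H\kappa^{m+1}\sqrt d\,\Gamma^{-3}\le1/\Gamma.
$$

Now suppose $|\mathcal I|>m+1$, so that $m+1<H$ and $|\mathcal I|\le L$. Define
$$
b(a|s)=\frac{\gamma\,c_k(s)}{x(s)}\sum_{t=h}^{h'-1}\gamma^{t-h}y_t(s)\,\mathbf 1\{\pi^*_t(s)=a\},
$$
with $b=0$ where $x(s)=0$. Then $\sum_ab(a|s)\le\gamma$, and the associated kernel satisfies $x=y_h+x\mathcal T$. By (3), $\mathcal T^jf$ is admissible for $j\le m$. Moreover,
$$
x(1)\le H,\qquad\gamma^{-L}\le e^m,\qquad\frac1{1-\gamma}=1+\frac Lm\le2+\frac Hn.
$$
Lemma 4.4 with $\Sigma=\Sigma_k$ and $G=\Gamma^2$, combined with (11) and (12), gives
$$
\sum_{t\in\mathcal I}y_t(f)\le\gamma^{-L}x(f)\le\Big(4e\Big(2+\frac Hn\Big)\Big)^mH\kappa\big(\sqrt d+\Gamma\sqrt H\big)\Gamma^{-3}\le\frac1\Gamma.
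$$

**Step 2: At most $K/2$ rounds stall.** If $K\le16$, then $m\ge\min\{d,H\}$, so the first round clears the only window. If $K>16$ and $H\le d$, then $L=m$, so no round stalls.

In the remaining case, $m\ge16d/K$. The last window never stalls, so (10) applies throughout any window that does. It gives $F(x)\preceq dH\,\Sigma_{k+1}$. At a stall, $\Sigma_k^{-1}\Sigma_{k+1}$ therefore has more than $m$ eigenvalues larger than $\Gamma^2/(dH)\ge\Gamma$. All its eigenvalues are at least one, so
$$
\det\Sigma_{k+1}\ge\Gamma^m\det\Sigma_k.
$$
The matrices $\Sigma_k$ increase, and $2\tau I\preceq\Sigma_k\preceq2\tau\Gamma^8I$ for $k\le K+1$. Hence there are at most $8d/m\le K/2$ stalls.

**Step 3: Near-optimality.** By Step 2 and the count of windows, every window is cleared within $K$ rounds. By Step 1, the process above kills $\pi^*$ with probability at most $K/\Gamma\le\varepsilon/2$. Since $f_K\le f_k$ for all $k\le K$, the $K$-th truncated process kills it with no greater probability. This completes the proof. ∎
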